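# Exact LMIs for Distributed Controller Design with Sparse Lyapunov Functions on Sufficiently Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of a static state feedback and a quadratic Lyapunov function that both follow the sparsity of a communication graph, for a continuous-time linear plant. Watanabe, Fushimi, and Sakurama characterized this problem on chordal graphs by a nonlinear matrix inequality. We give conditions under which a linear matrix inequality (LMI) is exact. Let $r$ be the number of state directions without a local actuator, and let $\kappa$ be the least total state dimension of a set of agents whose removal disconnects the graph. If $\kappa\ge r+1$, or if the graph is chordal and $\kappa\ge r$, the problem is solvable exactly when the unstructured stabilization LMI is feasible. On every non-complete graph, this equivalence fails for some plant with $r=\kappa+1$. For arbitrary plants and graphs, we obtain a family of sufficient LMIs that covers the block-diagonal relaxation and the two clique-wise LMIs known to solve the problem. This family and the chordal result extend to $H_\infty$ control, where only unpenalized actuators count as local. The gains we construct may be large.

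## I. Introduction

In a distributed controller, each agent computes its input from the states of its neighbors. Such controllers suit power grids, vehicle formations, and other systems too large for central coordination [2]. Their design is hard because the substitution that turns centralized state feedback into an LMI [3] does not preserve zeros of the gain.

The usual remedy is a block-diagonal Lyapunov matrix [4]. It is lossless for positive systems [5] and conservative in general. Separable Lyapunov functions and sparsity invariance [6], [7] and structured slack variables [8], [9] enlarge the feasible set, and Lee [10] recently determined which linear structures make such substitutions convex. The closest work is that of Watanabe, Fushimi, and Sakurama [1], who let the Lyapunov matrix share the pattern of the gain. Their main theorem gives a nonlinear inequality that is sufficient on all graphs and necessary on chordal ones. The LMIs they derive from it are proved exact for complete graphs.

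This paper solves the problem of [1] by an exact LMI on many non-complete graphs, chordal or not. The main observation is that local actuators make all but $r$ columns of the inverse Lyapunov matrix irrelevant. If the graph is sufficiently connected, the inverse of a sparse matrix can reproduce what is needed of those columns. We can therefore solve an LMI with dense blocks and restore sparsity afterward.

The contributions are the following.

a) For every plant and graph, we give a sufficient LMI for each *admissible* partition of the agents (Theorem 1). The family covers the block-diagonal relaxation and methods 1 and 2 of [1]. It is strictly stronger on every graph that is not a disjoint union of cliques (Proposition 2).

b) One LMI is necessary and sufficient on chordal graphs with $\kappa\ge r$ and on all graphs with $\kappa\ge r+1$ (Theorems 1 and 2). For this LMI, the first bound is optimal and the second is optimal to within one (Theorem 3). Some such restriction is to be expected: for each fixed $\epsilon>0$, the problem is NP-hard on chordal graphs with $\kappa\ge r-r^\epsilon$ (Proposition 1).

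c) Theorem 1 extends to $H_\infty$ control if only unpenalized actuators count as local. On chordal graphs with $\kappa\ge r$, distributed and centralized static gains then have the same infimal norm (Theorem 4).

Throughout, "exact" means that the LMI decides solvability and leads to a solution. We do not parameterize all solutions.

Several tools are borrowed. Eliminating a gain by high-gain feedback is classical [3]. Sparse semidefinite matrices with useful kernels come from Lovász, Saks, and Schrijver [11]. Their transversality property is due to van der Holst [12], and the rescaling and chordal constructions follow Alfakih's work on stress matrices [13], [14]. The reduction to one input in Theorem 2 is in the spirit of Heymann's lemma [15].

Section II states the problem, and Section III studies inverses of sparse matrices. Section IV contains the main results, Section V gives examples, and Section VI concludes.

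*Notations.* We write $\mathrm{He}(X)=X+X^\top$. For index sets $\mathcal T,\mathcal T'$, the matrix $X_{\mathcal T}$ consists of the rows in $\mathcal T$, and $X_{\mathcal T\mathcal T'}$ is its restriction to the columns in $\mathcal T'$. An $n\times t$ matrix with $t\le n$ is *uniform* if any $t$ of its rows are linearly independent. An inequality between empty matrices counts as true.

## II. Problem statement

### A. Target system

Let $\mathcal G$ be an undirected graph on the agents $\mathcal N=\{1,\dots,N\}$, and let $\mathcal N_i$ consist of agent $i$ and its neighbors. The plant and controller are
$$\dot x=Ax+Bu,\qquad u=Kx,$$
where agent $i$ owns $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$, with $n=\sum n_i$ and $m=\sum m_i$. No sparsity is assumed for $A$ or $B$. We write $X\in\mathcal S$, for an $m\times n$ or $n\times n$ matrix, if its block $X_{ij}$ vanishes whenever $j\notin\mathcal N_i$. The positive definite members form the set $\mathcal S^{++}$.

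A vector $\xi\in\mathbb R^{n_i}$ is *locally actuated* if there is an input $u$, supported on agent $i$, such that $Bu$ equals $\xi$ on agent $i$ and zero elsewhere. These vectors form a subspace of $\mathbb R^{n_i}$. Changes of basis within agents preserve $\mathcal S$, so we may assume that each such subspace is spanned by coordinate vectors.

Let $\mathcal L\subset\{1,\dots,n\}$ be the set of locally actuated coordinates and $\mathcal U$ its complement, and put
$$r=|\mathcal U|.$$
For block-diagonal $B$, this is $r=n-\operatorname{rank}B$. Let $J\in\mathbb R^{n\times r}$ consist of the columns of $I$ indexed by $\mathcal U$. By definition, there is a block-diagonal $R\in\mathbb R^{m\times n}$ with
$$BR=I-JJ^\top. \tag{1}$$

### B. Target problem

We study the problem posed in [1].

**Problem 1.** Find $P\in\mathcal S^{++}$ and $K\in\mathcal S$ such that $\mathrm{He}(P(A+BK))\prec0$.

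With $Q=P^{-1}$ and $Z=KQ$, the inequality becomes
$$Q\succ0,\qquad \mathrm{He}(AQ+BZ)\prec0. \tag{2}$$
Without further constraints, (2) is feasible exactly when $(A,B)$ is stabilizable. The difficulty lies in the constraints $Q^{-1}\in\mathcal S$ and $ZQ^{-1}\in\mathcal S$.

## III. Preliminaries

*a) Graph theory.* A *separator* is a vertex set whose removal leaves at least two components. Define
$$\kappa(\mathcal G)=\min\Big\{\sum_{i\in\mathcal C}n_i:\ \mathcal C\text{ is a separator of }\mathcal G\Big\},$$
with $\kappa=\infty$ for a complete graph. A graph is *chordal* if it has no induced cycle of length four or more.

The *coordinate graph* $\bar{\mathcal G}$ has vertices $1,\dots,n$. Two coordinates are adjacent if their agents are equal or adjacent. If a set of coordinates separates $\bar{\mathcal G}$, then the agents wholly contained in it separate $\mathcal G$. Hence, for non-complete $\mathcal G$, the vertex connectivity of $\bar{\mathcal G}$ is $\kappa(\mathcal G)\le n-2$, and every coordinate has at least $\kappa(\mathcal G)$ neighbors. If $\mathcal G$ is chordal, so is $\bar{\mathcal G}$, since an induced cycle of length four or more cannot contain two coordinates of one agent.

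**Lemma 1 (Lovász–Saks–Schrijver [11]).** For a $t$-connected graph on $n>t$ vertices, there are $z_1,\dots,z_n\in\mathbb R^{n-t}$, any $n-t$ of them linearly independent, such that $z_a^\top z_b=0$ for all distinct non-adjacent $a,b$.

*b) Inverses of sparse matrices.* Let $\mathcal I(\mathcal G)$ be the closure of $\{P^{-1}:P\in\mathcal S^{++}\}$. Call $V\in\mathbb R^{n\times t}$ *attainable* if $VWV^\top\in\mathcal I(\mathcal G)$ for all $W\succeq0$.

Congruence by an invertible diagonal matrix preserves $\mathcal S^{++}$. By taking limits, congruence by any diagonal matrix maps $\mathcal I(\mathcal G)$ into itself. Therefore
$$V\text{ attainable}\ \Longrightarrow\ \Delta VX\text{ attainable for every diagonal }\Delta\text{ and every }X. \tag{3}$$

**Lemma 2.** Let $P_0\in\mathcal S$ be positive semidefinite, and let the columns of $V\in\mathbb R^{n\times t}$ be a basis of its kernel. Suppose that every symmetric $t\times t$ matrix equals $V^\top XV$ for some symmetric $X\in\mathcal S$. Then $V$ is attainable.

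*Proof.* Given $W\succ0$, choose $X$ with $V^\top XV=W^{-1}$, and complete $V$ to an invertible $\Theta=[V,V_1]$. Then
$$\Theta^\top(X+\tau P_0)\Theta=\begin{bmatrix}W^{-1}&V^\top XV_1\\V_1^\top XV&V_1^\top XV_1+\tau V_1^\top P_0V_1\end{bmatrix},$$
where $V_1^\top P_0V_1\succ0$. For large $\tau$ this matrix is positive definite, and its inverse tends to $\mathrm{blkdiag}(W,0)$. Thus $(X+\tau P_0)^{-1}\to VWV^\top$. Closedness covers singular $W$. ∎

**Lemma 3.** Let $1\le t\le\min\{\kappa(\mathcal G),n\}$.

(a) There is a uniform attainable $V\in\mathbb R^{n\times t}$.

(b) The set $\mathcal I(\mathcal G)$ contains every $Q\succeq0$ that has rank at most $t$ and at most $t+1$ nonzero rows.

(c) If $\mathcal G$ is chordal, $\mathcal I(\mathcal G)$ contains every $Q\succeq0$ of rank at most $t$.

*Proof.* See Appendix A. ∎

## IV. Main results

Let $\Pi=\{\mathcal V_1,\dots,\mathcal V_p\}$ be a partition of the agents into *clusters*. Let $\mathcal G_c$ be the subgraph induced by $\mathcal V_c$. Let $\mathcal U_c$ and $\mathcal L_c$ be its coordinates in $\mathcal U$ and $\mathcal L$, and put $r_c=|\mathcal U_c|$. Agent $i$ measures
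$$s_{ic}=\sum_{j\in\mathcal N_i\cap\mathcal V_c}n_j$$
coordinates of cluster $c$. Writing $Z_{ic}$ for the block of $Z$ with the rows of agent $i$ and the columns of cluster $c$, define
$$\mathbb D_\Pi^{++}=\{\mathrm{blkdiag}(Q_1,\dots,Q_p)\succ0\},\qquad \mathcal Z_\Pi=\{Z\in\mathbb R^{m\times n}:Z_{ic}=0\text{ if }s_{ic}<r_c\}.$$
Each $Q_c$ is a full block on cluster $c$. If $\kappa(\mathcal G_c)\ge r_c$, then $s_{ic}\ge r_c$ for all $i\in\mathcal V_c$, so $Z$ is unconstrained within that cluster.

Given a matrix $H$ with $n$ columns, let $k_c$ be the rank of its columns indexed by $\mathcal L_c$. We call $\Pi$ *admissible for $H$* if each cluster satisfies at least one of the following conditions.

- **(A1)** $\mathcal G_c$ has a spanning chordal subgraph $\mathcal G_c'$ with $\kappa(\mathcal G_c')\ge r_c$.
- **(A2)** $\kappa(\mathcal G_c)\ge r_c+\max\{k_c-1,0\}$.

Both imply $\kappa(\mathcal G_c)\ge r_c$. Every clique satisfies (A1), so admissible partitions always exist. Every connected cluster with $r_c\le1$ also satisfies (A1), through a spanning tree.

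### A. Solution to Problem 1

The first lemma recovers a sparse pair $(P,K)$ from a limit of inverses.

**Lemma 4.** Suppose that $\kappa(\mathcal G_c)\ge r_c$ and $Q_c'\in\mathcal I(\mathcal G_c)$ for all $c$. Let $Q'=\mathrm{blkdiag}(Q_1',\dots,Q_p')$ and $Z\in\mathcal Z_\Pi$.

(a) For every $\varepsilon>0$, there are $P\in\mathcal S^{++}$ and $K_0\in\mathcal S$ with
$$\|P^{-1}-Q'\|<\varepsilon,\qquad K_0P^{-1}J=ZJ.$$

(b) Suppose also that $J^\top\mathrm{He}(AQ'+BZ)J\prec0$. If $\varepsilon$ is small enough and $\sigma$ is then large enough, Problem 1 is solved by $P$ and
$$K=K_0-\sigma RP. \tag{4}$$

*Proof.* (a) Fix a cluster with $r_c\ge1$. For each $i$ with $s_{ic}\ge r_c$, select a set $\mathcal T_{ic}$ of $r_c$ coordinates of the cluster that agent $i$ measures. The minor $\det(P_c^{-1})_{\mathcal T_{ic}\mathcal U_c}$ is a rational function of the symmetric matrix $P_c$ with pattern $\mathcal G_c$.

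This function is not identically zero. Otherwise the minor would vanish on all of $\mathcal I(\mathcal G_c)$. But Lemma 3(a) with $t=r_c$ gives a point $VV^\top$ of that set where it equals $\det V_{\mathcal T_{ic}}\det V_{\mathcal U_c}\ne0$.

We can therefore choose $P_c\succ0$ with pattern $\mathcal G_c$ such that $\|P_c^{-1}-Q_c'\|<\varepsilon$ and all these minors are nonzero. For $r_c=0$, only the approximation is required. Put $P=\mathrm{blkdiag}(P_1,\dots,P_p)$, and let $J_c$ be the block of $J$ belonging to cluster $c$.

If $s_{ic}\ge r_c\ge1$, the equation $(K_0)_{ic}P_c^{-1}J_c=Z_{ic}J_c$ has a solution supported on the columns $\mathcal T_{ic}$. In all other cases $(K_0)_{ic}=0$ solves it. The resulting $K_0$ lies in $\mathcal S$.

(b) Let $\Psi=\mathrm{He}((A+BK_0)P^{-1})$. By (a),
$$J^\top\Psi J=J^\top\mathrm{He}(AP^{-1}+BZ)J,$$
which is negative definite for small $\varepsilon$. By (1),
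$$\mathrm{He}((A+BK)P^{-1})=\Psi-2\sigma(I-JJ^\top).$$
A Schur complement shows that this is negative definite for large $\sigma$. Finally, $RP\in\mathcal S$ because $R$ is block-diagonal. ∎

The next lemma replaces dense blocks by limits of inverses.

**Lemma 5.** Let $\Pi$ be admissible for $H$, and let $Q\in\mathbb D_\Pi^{++}$. Then there is $Q'=\mathrm{blkdiag}(Q_1',\dots,Q_p')$ with $Q_c'\in\mathcal I(\mathcal G_c)$ and $HQ'J=HQJ$.

*Proof.* If $r_c=0$, take $Q_c'=I$. Otherwise let $Y=Q_cJ_c$ and $W=J_c^\top Y\succ0$, and let $H_c$ consist of the columns of $H$ in cluster $c$.

Under (A1), put $Y'=Y$. Under (A2), select $k_c$ coordinates in $\mathcal L_c$ whose columns in $H$ span all the columns indexed by $\mathcal L_c$. There is then a matrix $Y'$ that agrees with $Y$ on the rows $\mathcal U_c$, vanishes on the unselected rows of $\mathcal L_c$, and satisfies $H_cY'=H_cY$.

In both cases set $Q_c'=Y'W^{-1}Y'^\top$. This matrix is positive semidefinite of rank $r_c$, and $Q_c'J_c=Y'$. Under (A1), Lemma 3(c) gives $Q_c'\in\mathcal I(\mathcal G_c')\subset\mathcal I(\mathcal G_c)$. Under (A2), $Q_c'$ has at most $r_c+k_c$ nonzero rows, so Lemma 3(b) applies with $t=r_c+\max\{k_c-1,0\}$. ∎

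We can now state the first main result.

**Theorem 1.** Let $\Pi$ be admissible for $H=J^\top A$. If the LMI
$$Q\in\mathbb D_\Pi^{++},\qquad Z\in\mathcal Z_\Pi,\qquad \mathrm{He}(AQ+BZ)\prec0 \tag{5}$$
is feasible, then Problem 1 is solvable. The converse holds if no edge joins different clusters. In particular, if $\mathcal G$ is chordal and $\kappa(\mathcal G)\ge r$, then Problem 1 is solvable if and only if (2) is feasible.

*Proof.* Let $(Q,Z)$ satisfy (5). Lemma 5 gives $Q'$ with
$$J^\top\mathrm{He}(AQ'+BZ)J=J^\top\mathrm{He}(AQ+BZ)J\prec0,$$
and Lemma 4 gives a solution of Problem 1.

If no edge joins different clusters, any solution $(P,K)$ is block-diagonal with respect to $\Pi$. So are $Q=P^{-1}$ and $Z=KP^{-1}$. Since $\mathcal Z_\Pi$ imposes nothing within clusters, they satisfy (5).

For the last statement take $\Pi=\{\mathcal N\}$, for which (5) is (2). ∎

On non-chordal graphs, (A2) can require connectivity as high as $2r-1$. The second main result removes this dependence on the rank.

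**Theorem 2.** Let $\mathcal G$ be any graph, and suppose that one of the following holds:

(a) $\kappa(\mathcal G)\ge r+1$;

(b) $\kappa(\mathcal G)\ge r$, and $(A_{\mathcal{UU}},A_{\mathcal U\{a\}})$ is stabilizable for some $a\in\mathcal L$;

(c) $\kappa(\mathcal G)\ge r$ and $r\le2$.

Then Problem 1 is solvable if and only if (2) is feasible.

If $\mathcal L\neq\emptyset$, the stabilizability assumption in (b) holds for almost every $A$.

*Proof.* Necessity is clear. Sufficiency is immediate for complete graphs, and for $r=0$ we can take $P=I$ and $K=-\sigma R$. So assume that $\mathcal G$ is not complete and $r\ge1$. Then $n\ge r+2$. List the coordinates in $\mathcal U$ first.

*Reduction.* Let $(Q,Z)$ satisfy (2), and put
$$F_0=ZJQ_{\mathcal{UU}}^{-1},\qquad A_0=A_{\mathcal{UU}}+J^\top BF_0,\qquad A_1=A_{\mathcal{UL}}.$$
The $\mathcal{UU}$ block of (2) shows that $A_0+A_1Q_{\mathcal{LU}}Q_{\mathcal{UU}}^{-1}$ is Hurwitz. Thus $(A_0,A_1)$ is stabilizable. In case (b), use $F_0=0$ instead.

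It suffices to find $F$ such that
$$V_F=\begin{bmatrix}I\\F\end{bmatrix}\text{ is attainable and }A_0+A_1F\text{ is Hurwitz}. \tag{6}$$
Indeed, take $W\succ0$ with $\mathrm{He}((A_0+A_1F)W)\prec0$. Then $Q'=V_FWV_F^\top$ and $Z'=F_0WJ^\top$ satisfy
$$J^\top(AQ'+BZ')J=(A_0+A_1F)W,$$
so Lemma 4 applies with $\Pi=\{\mathcal N\}$.

*Case (a).* Lemma 3(a) gives a uniform attainable $V\in\mathbb R^{n\times(r+1)}$, with rows $v_1,\dots,v_n$. The pencil $\Xi(s)=[sI-A_0,\,-A_1]$ has rank $r$ on a cofinite set $\Omega\subset\mathbb C$ that contains the closed right half-plane. Consider the complex quasi-projective variety
$$\mathcal X=\{(s,[\zeta],\delta)\in\Omega\times\mathbb{CP}^{r-1}\times(\mathbb C\setminus\{0\})^n:\ \zeta^\top\Xi(s)\,\mathrm{diag}(\delta)V=0\}.$$

Fix $(s,[\zeta])$ and put $\beta=\Xi(s)^\top\zeta\ne0$. The defining equation reads $\sum_a\beta_a\delta_av_a=0$. If $\beta$ has at most $r+1$ nonzero entries, uniformity rules out any solution with all $\delta_a\ne0$. Otherwise the equation imposes $r+1$ independent linear conditions on $\delta$. Hence
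$$\dim\mathcal X\le1+(r-1)+(n-r-1)=n-1.$$

The projection of $\mathcal X$ to the $\delta$ coordinates thus lies in a proper algebraic subset of $\mathbb C^n$. Choose a real $\delta$ with nonzero entries outside this subset, and put $\Delta=\mathrm{diag}(\delta)$. Then $\Xi(s)\Delta V$ has rank $r$ whenever $\operatorname{Re}s\ge0$.

The first $r$ rows of $\Delta V$ are independent, so for some real invertible $X$,
$$\Delta VX=\begin{bmatrix}I&0\\G&h\end{bmatrix},\qquad \Xi(s)\Delta VX=[sI-A_0-A_1G,\ -A_1h].$$
By the Hautus test, $(A_0+A_1G,A_1h)$ is stabilizable. Choose $f$ such that $F=G+hf^\top$ makes $A_0+A_1F$ Hurwitz. The matrix $V_F=\Delta VX[I,\ f]^\top$ is attainable by (3). This proves (6).

*Case (b).* Choose a stabilizing $F$ supported on the row of coordinate $a$. For every $W\succeq0$, the matrix $V_FWV_F^\top$ has rank at most $r$ and at most $r+1$ nonzero rows. Lemma 3(b) gives (6).

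*Case (c).* If $\operatorname{rank}A_1\le1$, one column spans the image of $A_1$, and the argument for (b) applies. Otherwise $r=2$, and two columns $a,b$ of $A_1$ form an invertible matrix $A_2$.

By Lemma 3(a) and (3), there is a uniform attainable matrix of the form $V_G$. Its rows $a,b$ form an invertible matrix $G_2$ with no zero entry. For invertible diagonal $\Delta_1,\Delta_2$, let $F$ have $\Delta_1G_2\Delta_2$ in the rows $a,b$ and zeros elsewhere. Then $V_F$ is attainable by (3).

Choose $\Delta_2$ so that the invertible matrix $X=G_2\Delta_2A_2$ has $X_{11}\ne0$. Choose $\Delta_1=\mathrm{diag}(d_1,d_2)$ with $d_1X_{11}<0$, with $d_1d_2\det X>0$, and with $|d_2|$ small. Then $\Delta_1X$ has negative trace and positive determinant, so $A_1F=A_2(\Delta_1X)A_2^{-1}$ is Hurwitz. Multiplying $\Delta_1$ by a large positive number makes $A_0+A_1F$ Hurwitz. ∎

The following result bounds the required connectivity from below on every graph.

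**Theorem 3.** Let $\mathcal G$ be non-complete, with any dimensions $n_i$. There is a stabilizable plant with diagonal $B$, $r=\kappa(\mathcal G)+1$, and $\operatorname{rank}A_{\mathcal{UL}}=1$ that no $K\in\mathcal S$ stabilizes.

*Proof.* Take a separator of total dimension $\kappa(\mathcal G)$, and take coordinates $a,b$ in different components of the remaining graph. With subscripts denoting scalar coordinates, set
$$\dot x_a=x_a+x_b,\qquad \dot x_e=-x_e\ \text{ on the separator},\qquad \dot x_e=u_e\ \text{ elsewhere}.$$
This plant is stabilizable and has the stated $r$ and rank. For every $K\in\mathcal S$, the states supported on the component of $a$ form an invariant subspace of $A+BK$. On that subspace, $\dot x_a=x_a$. ∎

**Corollary 1.** For an integer $\ell\ge1$, the following are equivalent:

1. $\kappa(\mathcal G)\ge\ell$.
2. Problem 1 is solvable for every stabilizable plant with $r+\max\{\operatorname{rank}A_{\mathcal{UL}}-1,0\}\le\ell$.

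If $\mathcal G$ is chordal, they are also equivalent to solvability for every stabilizable plant with $r\le\ell$.

*Proof.* If $\kappa(\mathcal G)\ge\ell$, apply Theorem 1 with $\Pi=\{\mathcal N\}$. Otherwise apply Theorem 3. ∎

Not far below the threshold, the problem is computationally hard.

**Proposition 1.** Fix $\epsilon>0$. Deciding solvability of Problem 1 for rational data is NP-hard, even when $\mathcal G$ is a path of three agents and $\kappa(\mathcal G)\ge r-r^\epsilon$.

*Proof.* See Appendix B, which uses Löfberg's theorem on static output feedback [16]. ∎

Thus an exact LMI for all chordal instances, constructible in polynomial time, would make semidefinite feasibility NP-hard.

### B. $H_\infty$ control

Consider
$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww,$$
and define
$$\Gamma_\gamma(Q,Z)=\begin{bmatrix}\mathrm{He}(AQ+BZ)&B_w&(CQ+DZ)^\top\\B_w^\top&-\gamma I&D_w^\top\\CQ+DZ&D_w&-\gamma I\end{bmatrix}.$$
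By the bounded real lemma [3], $K$ is stabilizing with closed-loop norm below $\gamma$ exactly when $\Gamma_\gamma(Q,KQ)\prec0$ for some $Q\succ0$.

**Problem 2.** Find $P\in\mathcal S^{++}$ and $K\in\mathcal S$ such that $\Gamma_\gamma(P^{-1},KP^{-1})\prec0$.

For this problem, the input in the definition of a locally actuated vector must also satisfy $Du=0$. We redefine $\mathcal L,\mathcal U,J,r$ and $\mathcal Z_\Pi$ accordingly. Then $R$ can be chosen to satisfy both (1) and $DR=0$. Lemmas 4(a) and 5 are unaffected, since their proofs hold for any set $\mathcal U$.

**Theorem 4.** Let $\Pi$ be admissible for $H=[A^\top J,\ C^\top]^\top$. If the LMI
$$Q\in\mathbb D_\Pi^{++},\qquad Z\in\mathcal Z_\Pi,\qquad\Gamma_\gamma(Q,Z)\prec0 \tag{7}$$
is feasible, then Problem 2 is solvable. The converse holds if no edge joins different clusters.

If $\{\mathcal N\}$ is admissible, in particular if $\mathcal G$ is chordal and $\kappa(\mathcal G)\ge r$, then Problem 2 is solvable for every $\gamma$ above the infimal norm of centralized static state feedback.

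*Proof.* Let $\Gamma^0_\gamma(Q,Z)$ be obtained from $\Gamma_\gamma(Q,Z)$ by deleting the state rows and columns in $\mathcal L$. It depends on $(Q,Z)$ only through $HQJ$ and $ZJ$, and it does so continuously. If (7) holds, Lemmas 5 and 4(a) therefore give $P\in\mathcal S^{++}$ and $K_0\in\mathcal S$ with $\Gamma^0_\gamma(P^{-1},K_0P^{-1})\prec0$.

For $K$ in (4), equation (1) and $DR=0$ yield
$$\Gamma_\gamma(P^{-1},KP^{-1})=\Gamma_\gamma(P^{-1},K_0P^{-1})-2\sigma\,\mathrm{blkdiag}(I-JJ^\top,0,0).$$
This is negative definite for large $\sigma$. The converse follows from block-diagonality, as in Theorem 1. For $\Pi=\{\mathcal N\}$, (7) is the centralized LMI. ∎

**Remark 1.** If $D$ has full column rank, then $r=n$ and the only admissible clusters are cliques. The use of sparse clusters thus depends on unpenalized local inputs.

### C. Interpretation and relation to the clique-wise conditions

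The term $-\sigma RP$ in (4) pushes the state toward the subspace
$$\{x:(Px)_{\mathcal L}=0\}=\mathrm{Im}(P^{-1}J).$$
The design places this $r$-dimensional subspace, and connectivity allows a sparse $P$ to describe it. The gain is generally not $ZQ^{-1}$, which is why the invariance conditions of [7], [10] are not needed.

For comparison, recall the conditions of [1], where $m_i=n_i$. Take cliques $\mathcal C_1,\dots,\mathcal C_q$ that cover all agents and edges. Let $E_l$ select the coordinates of $\mathcal C_l$, let $E$ stack the $E_l$, and put
$$E^+=(E^\top E)^{-1}E^\top,\qquad M=I-EE^+,\qquad\Phi=\mathrm{He}(EAE^+\tilde Q+EBE^+\tilde Z).$$
Here $\tilde Q\succ0$ and $\tilde Z$ are block-diagonal with one block per clique. It is shown in [1] that $P=E^\top\tilde Q^{-1}E$ and $K=E^+\tilde Z\tilde Q^{-1}E$ solve Problem 1 under any of the following conditions, with $\rho\in\mathbb R$:

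- the nonlinear condition $\Phi+\rho\tilde QM\tilde Q\prec0$;
- method 1, namely $\Phi+\rho M\prec0$ and $\tilde QM+M\tilde Q\succeq\eta M$ with $\eta>0$;
- method 2, namely $\Phi\prec0$.

The $H_\infty$ versions imply these inequalities and solve Problem 2. The other LMIs in [1] either carry no stability guarantee or do not require $P\in\mathcal S$.

Let $\Pi_0$ group together the agents with equal sets $\mathcal N_i$. Its clusters are cliques, so it is always admissible.

**Proposition 2.** Let $(P,K)$ come from the block-diagonal relaxation or from method 1 or 2. Then $(P^{-1},KP^{-1})$ satisfies (5) for $\Pi_0$, or (7) in the $H_\infty$ case. If $\mathcal G$ is not a disjoint union of cliques, there is a plant for which these three methods are infeasible while (5) is feasible for an admissible partition.

*Proof.* We first show that $P$ is block-diagonal with respect to $\Pi_0$. This is clear for the block-diagonal relaxation.

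In method 1, the matrix $\Lambda=\tilde QM+M\tilde Q-\eta M\succeq0$ satisfies $E^\top\Lambda E=0$, because $ME=0$. Hence $0=\Lambda E=M\tilde QE$. In method 2, $v^\top\Phi v=0$ for all $v\in\ker E^\top$, so feasibility forces $M=0$.

In both cases $\tilde QE=EX$ with $X=E^+\tilde QE$, that is, $\tilde Q_lE_l=E_lX$ for every $l$. Thus $X_{ij}=0$ whenever some $\mathcal C_l$ contains $i$ but not $j$. Since $E^\top E$ is diagonal and $E^\top EX$ is symmetric, $X_{ji}=0$ as well. So $X_{ij}\ne0$ implies $\mathcal N_i=\mathcal N_j$, and $P=E^\top EX^{-1}$ is block-diagonal with respect to $\Pi_0$.

Each $\mathcal N_i$ is a union of clusters of $\Pi_0$. It follows that $KP^{-1}\in\mathcal Z_{\Pi_0}$, which proves the first claim.

For the second claim, there are adjacent agents $i,j$ with $\mathcal N_i\ne\mathcal N_j$. Choose a coordinate $a$ of $i$ and a coordinate $b$ of $j$. Set $\dot x_a=x_a+x_b$, and $\dot x_e=u_e$ for $e\ne a$. For $Q\in\mathbb D_{\Pi_0}^{++}$, the $(a,a)$ entry of $\mathrm{He}(AQ+BZ)$ is $2Q_{aa}>0$, so the three methods fail. Since $r=1$, the partition into connected components is admissible. The plant splits into stabilizable plants on these components, so (5) is feasible. ∎

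**Remark 2.** Chordality can also be removed from the nonlinear characterization in [1]. Allow $\tilde Q$ to be symmetric and invertible, and replace $\tilde Q\succ0$ by $\tilde Q+\rho'\tilde QM\tilde Q\succ0$ with $\rho'\in\mathbb R$. Congruence by $\tilde Q^{-1}E$ proves sufficiency. For necessity, [1, Lemma 2] gives block-diagonal $\tilde P=\tilde P^\top$ and $\tilde K$ with $P=E^\top\tilde PE$ and $K=E^+\tilde KE$ on any graph. Perturb $\tilde P$ to be invertible, apply Finsler's lemma [3] to both strict inequalities, and set $\tilde Q=\tilde P^{-1}$ and $\tilde Z=\tilde K\tilde Q$.

## V. Examples

All examples have scalar agents and are verified analytically.

*a) A path.* On the path $1-2-3$, let $\dot x_1=x_1+x_3$, $\dot x_2=u_2$, and $\dot x_3=u_3$. Here $\kappa=r=1$. The partition $\Pi_0$ consists of singletons and $A_{11}>0$, so methods 1 and 2 are infeasible.

The column $P^{-1}J=(1,-2,-2)^\top$ makes the $\mathcal{UU}$ entry of (2) negative. It is realized by
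$$x^\top Px=x_1^2+(x_2+2x_1)^2+(x_3-x_2)^2.$$
With $R=B=\mathrm{diag}(0,1,1)$ and $K=-7RP\in\mathcal S$,
$$\mathrm{He}((A+BK)P^{-1})=\begin{bmatrix}-2&3&4\\3&-14&0\\4&0&-14\end{bmatrix}\prec0.$$

*b) The ring and wheel of [1].* The stabilization experiments in [1] use 32 agents and a diagonal $B$ with zeros at agents 1 and 16, so $r=2$. The ring has $\kappa=2$ and the wheel has $\kappa=3$. By Theorem 2, Problem 1 is solvable on both graphs for every $A$ with $(A,B)$ stabilizable.

On both graphs, $\Pi_0$ consists of singletons. By Proposition 2 and its proof, method 1 is feasible only when the diagonal relaxation is, which requires $A_{1,1}<0$ and $A_{16,16}<0$. Method 2 is never feasible. The higher success counts for these methods in [1, Table I], which records stabilizing gains obtained numerically, therefore cannot be counts of exact solutions of those LMIs.

*c) Beyond the nonlinear condition.* Let $\mathcal G$ be the complete bipartite graph $K_{3,3}$, let $\mathcal U$ be one side, and let $B=I-JJ^\top$. Take $A_{\mathcal{UU}}=-I+\mu N_0$, with all other blocks of $A$ zero. Here $N_0$ is nilpotent of rank two and $\mathbf 1^\top N_0=0$. Since $\kappa=r=3$ and $A_{\mathcal{UL}}=0$, Theorem 1 solves Problem 1 for every $\mu$. We show that the nonlinear condition of [1] is infeasible for large $\mu$.

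Any $P$ produced by that condition is a sum of positive semidefinite matrices supported on edges. It stays positive semidefinite when its entries are replaced by their absolute values. The Schur complement of $P$ onto $\mathcal U$ is
$$S=P_{\mathcal{UU}}-\sum_{j\in\mathcal L}g_jg_j^\top,\qquad g_j=P_{\mathcal U\{j\}}/\sqrt{P_{jj}},$$
with $P_{\mathcal{UU}}$ diagonal. Taking absolute values entrywise, we also have $P_{\mathcal{UU}}-\sum_j|g_j||g_j|^\top\succeq0$. Evaluating this at $\mathbf 1$ gives
$$\sum_{a\ne b}|S_{ab}|\le\operatorname{tr}S. \tag{8}$$
Since $S^{-1}=(P^{-1})_{\mathcal{UU}}$, the $\mathcal{UU}$ block of (2) gives $\mathrm{He}(SA_{\mathcal{UU}})\prec0$.

Suppose that such matrices $S$ exist along a sequence $\mu\to\infty$. Normalize their traces to one and take a limit point $S_*\succeq0$. Then $\mathrm{He}(S_*N_0)\preceq0$. For every $x$, the polynomial $S_*^{1/2}e^{\tau N_0}x$ is therefore bounded on $\tau\ge0$, and hence constant. So $S_*N_0=0$, which forces $S_*=\mathbf 1\mathbf 1^\top/3$. This contradicts (8).

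## VI. Conclusion

Distributed stabilization with a sparse Lyapunov function is equivalent to one LMI when $\kappa\ge r+1$, or when the graph is chordal and $\kappa\ge r$. The equivalence can fail once $\kappa<r$. For general plants and graphs, admissible partitions give sufficient LMIs for stabilization and $H_\infty$ control that cover methods 1 and 2 of [1].

Two questions remain open here. We have not decided whether $\kappa\ge r$ suffices for all stabilizable plants on non-chordal graphs when $r\ge3$, and we give no bound on the size of the gains.

## References

[1] Y. Watanabe, S. Fushimi, and K. Sakurama, "Convex reformulation of LMI-based distributed controller design with a class of non-block-diagonal Lyapunov functions," arXiv:2404.04576.

[2] D. D. Šiljak, *Decentralized Control of Complex Systems*. Academic Press, 1991.

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

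[4] A. Sootla, Y. Zheng, and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $H_\infty$ Riccati inequalities," *IEEE Trans. Autom. Control*, vol. 65, no. 7, pp. 3170–3175, 2020.

[5] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, vol. 56, no. 9, pp. 2218–2223, 2011.

[6] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "On separable quadratic Lyapunov functions for convex design of distributed controllers," arXiv:1903.04096.

[7] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," arXiv:1906.06777.

[8] F. Ferrante, F. Dabbene, and C. Ravazzi, "On the design of structured stabilizers for LTI systems," arXiv:2101.06718.

[9] S. Fushimi, Y. Watanabe, and K. Sakurama, "Design of distributed controller for discrete-time systems via the integration of extended LMI and clique-wise decomposition," arXiv:2409.07666.

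[10] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[11] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, pp. 439–454, 1989; correction, vol. 313, pp. 101–105, 2000. For another proof, see S. J. Gortler and L. Theran, arXiv:2310.11565.

[12] H. van der Holst, "Three-connected graphs whose maximum nullity is at most three," *Linear Algebra Appl.*, vol. 429, pp. 625–632, 2008.

[13] A. Y. Alfakih, "On stress matrices of chordal bar frameworks in general position," arXiv:1205.3990.

[14] A. Y. Alfakih, "Graph connectivity and universal rigidity of bar frameworks," arXiv:1407.2199.

[15] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, no. 6, pp. 748–749, 1968.

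[16] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886. See also A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[17] G. A. Dirac, "On rigid circuit graphs," *Abh. Math. Sem. Univ. Hamburg*, vol. 25, pp. 71–76, 1961.

## Appendix

### A. Proof of Lemma 3

If $\mathcal G$ is complete, $\mathcal I(\mathcal G)$ is the whole positive semidefinite cone and all claims hold. Otherwise $t\le n-2$ and $\bar{\mathcal G}$ is $t$-connected.

(a) Apply Lemma 1 to $\bar{\mathcal G}$, and let $P_0\in\mathcal S$ be the Gram matrix of the vectors $z_a$. Its kernel has dimension $t$ and consists of the linear dependencies among these vectors. A nonzero dependency involves more than $n-t$ of them, so it has fewer than $t$ zero entries. Hence any basis matrix $V$ of the kernel is uniform.

Suppose that the surjectivity assumption of Lemma 2 fails. Then, for some symmetric $W\ne0$, the matrix $VWV^\top$ is orthogonal in the trace inner product to all symmetric members of $\mathcal S$. It therefore vanishes on the diagonal and on the edges of $\bar{\mathcal G}$. Each of its columns is a kernel vector with at least $t+1$ zeros, and so is zero. This gives $W=0$, a contradiction. Thus $V$ is attainable.

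(b) Write $Q=YY^\top$, where $Y\in\mathbb R^{n\times t}$ vanishes outside a set $\mathcal T$ of $t+1$ rows. By closedness, we may assume that $Y_{\mathcal T}$ is uniform. Take $V$ from (a), and let $f$ and $g$ span the left kernels of $Y_{\mathcal T}$ and $V_{\mathcal T}$. By uniformity, neither has a zero entry.

Let $\Delta$ be diagonal, with entries $g_a/f_a$ on $\mathcal T$ and zero elsewhere. Then $(\Delta V)_{\mathcal T}$ has rank $t$ and is annihilated by $f^\top$. Hence $\mathrm{Im}(\Delta V)=\mathrm{Im}(Y)$, and $Y$ is attainable by (3).

(c) By closedness, it suffices to show that every uniform $V\in\mathbb R^{n\times t}$ is attainable.

Every chordal graph has a *simplicial* vertex, that is, one whose neighbors form a clique [17]. Starting from $\bar{\mathcal G}$, delete simplicial vertices as long as the graph is not complete. A separator after such a deletion is also a separator before it, because the deleted vertex is adjacent to at most one of the resulting components. Thus all separators keep at least $t$ vertices.

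A simplicial vertex of a non-complete graph has a non-neighbor. Its neighbors therefore form a separator and number at least $t$. In particular, the first complete graph reached has more than $t$ vertices. Continue deleting vertices until a clique $\mathcal T$ of exactly $t$ vertices remains.

For each deleted vertex $a$, select $t$ of the neighbors it had when it was deleted. Together with $a$, they form a clique. Since $V$ is uniform, there is a vector $g_a$ supported on this clique, with entry $1$ at $a$, such that $g_a^\top V=0$. These $n-t$ vectors are triangular in the deletion order, and hence independent. Therefore
$$P_0=\sum_ag_ag_a^\top\in\mathcal S$$
is positive semidefinite with kernel $\mathrm{Im}(V)$. Symmetric matrices supported on $\mathcal T\times\mathcal T$ belong to $\mathcal S$, and $V_{\mathcal T}$ is invertible. So Lemma 2 applies. ∎

### B. Proof of Proposition 1

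By [16, Theorem 1.1], it is NP-hard to decide, for integer matrices $A_*\in\mathbb Z^{d\times d}$, $B_*\in\mathbb Z^{d\times1}$, and $C_*$, whether $A_*+B_*K_*C_*$ is Hurwitz for some real $K_*$. By Gaussian elimination, we may assume rational data in which $C_*$ selects the first $d_1$ coordinates.

Put $\nu=(d+2)^{\lceil1/\epsilon\rceil}$. A *dummy* state obeys $\dot z=-z$ and affects nothing else in the plant. On the path $1-2-3$, assign states as follows.

- Agent 1 has one dummy state and owns the input of $(A_*,B_*)$.
- Agent 2 has the $d_1$ measured states and $\nu$ dummy states.
- Agent 3 has the unmeasured states and one dummy state.

The input columns of agents 2 and 3 are zero. No nonzero vector is locally actuated, so $r=d+\nu+2$, while $\kappa=d_1+\nu$. Hence $r-\kappa\le d+2\le r^\epsilon$.

For $K\in\mathcal S$, the input depends only on measured and dummy states. The closed-loop matrix is block triangular, with diagonal blocks $-I$ and $A_*+B_*K_*C_*$ for some $K_*$. Thus a solution of Problem 1 gives a stabilizing output feedback.

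Conversely, apply a stabilizing $K_*$ with zero gains on the dummy states. Agent 1 is then decoupled. Let $P_{23}$ be any Lyapunov matrix for the joint closed loop of agents 2 and 3. These agents are adjacent, so $P=\mathrm{blkdiag}(1,P_{23})$ lies in $\mathcal S^{++}$ and, with this gain, solves Problem 1. The reduction takes polynomial time for fixed $\epsilon$. ∎
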